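# The Memory Cost of Correlated Teachers for Fixed Structure Automata

Claude

*Autonomous unpublished manuscript*

*Abstract*—**A two-action automaton with $n$ independent, agreeing teachers needs only two states to resolve an average gap of $1/n$ between the penalty probabilities of its actions. Resolving a gap $\delta$ means having a steady-state advantage of at least one third at gaps of $\delta$ or more, and a proportional advantage below. We require in addition that the automaton be *safe*: never worse than chance when the teachers agree, whatever the stationary, possibly action-dependent, joint law of their responses. For $\delta\le1/16$, the smallest safe stochastic automaton that resolves $\delta$ for independent teachers has $\Theta(\log(1/\delta)+1/(\delta\sqrt n))$ transitions. The same holds for states, up to a factor $\log\log(1/\delta)$ in the first term. In particular, resolving $1/n$ safely takes $\Theta(\sqrt n)$ states. Safe schemes that reduce the responses to one composite reward or penalty need $\Omega(1/\delta)$ states, however many teachers there are.**

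## I. INTRODUCTION

A learning automaton of the kind studied by Tsetlin [1] uses finitely many states to favor the action that is penalized less often. Koditschek and Narendra [2] gave such an automaton $n$ teachers who agree on which of two actions is better. They compared the two-state strategies that switch when the number of penalties exceeds a threshold. The most expedient of these switches only on a unanimous penalty, and under it every added teacher helps. They also suggested that memory schemes which read the whole response vector might outperform those which reduce it to a single composite response.

Their analysis takes the teachers to be independent. A learner can seldom be sure of this, since teachers may share sources or react to the same circumstances. It is natural to want an automaton that profits from independence when it is present and is not misled when it is absent. Can two states do both? If not, how many are needed? Does it then pay to read more than a composite response?

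Two lines of earlier work bear on these questions. Hellman and Cover [3], [4] found the best accuracy attainable with a given number of states when the two possible response laws are known; see [5] for later developments. Managoli and Prabhakaran [6] determine, to within one state, the minimax error of a finite-state test when an adversary chooses laws from one of two convex sets. In our problem the two sets come arbitrarily close, and we ask for an additional guarantee on the product laws within them.

The second line concerns single decisions based on advice of unknown correlation. For binary decisions, de Oliveira, Ishii, and Lin [7] show that using one source is optimal in the worst case. Arieli, Babichenko, Talgam-Cohen, and Zabarnyi [8] show that, with many symmetric advisers, it is optimal to follow one chosen at random.

We find a similar collapse for two-state automata: a safe one never does better than its best teacher. Memory restores the benefit of many teachers, and we determine the order of the necessary size for every $n$ and every resolution $\delta\le1/16$. The result is tight for transitions and nearly tight for states. It also confirms the suggestion of [2] among safe stochastic automata, where reading more than a composite response can save an exponential amount of memory. All results concern the steady state.

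## II. THE PROBLEM

The input set is $B^n=\{0,1\}^n$, where $\beta_i=1$ is a penalty from teacher $i$. We write $|\beta|=\sum_i\beta_i$. An automaton has $N$ states, each labeled with one of the actions $\alpha,\bar\alpha$, an initial distribution, and a stochastic matrix $F^\beta$ for each input. A *transition* is an ordered pair $(j,k)$, possibly with $j=k$, such that $F^\beta_{jk}>0$ for some $\beta$. The number $R$ of transitions satisfies $N\le R\le N^2$.

An *environment* is a pair $(\mu,\bar\mu)$ of probability laws on $B^n$. At each step a fresh input is drawn from $\mu$ if the action is $\alpha$, and from $\bar\mu$ otherwise. The marginals and the *average gap* are

$$c_i=\mu(\beta_i=1),\qquad \bar c_i=\bar\mu(\beta_i=1),\qquad \Delta=\frac1n\sum_i(c_i-\bar c_i).$$

The teachers *agree on* $\bar\alpha$ if $c_i>\bar c_i$ for all $i$, and on $\alpha$ if all these inequalities are reversed. They are *independent* if both laws are product laws. In general the dependence is arbitrary and may differ between the actions.

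Let $\bar\pi$ be the long-run expected fraction of steps on which $\bar\alpha$ is performed, and let $\pi=1-\bar\pi$. The automaton is *safe* if $\bar\pi\ge1/2$ whenever the teachers agree on $\bar\alpha$, and $\pi\ge1/2$ whenever they agree on $\alpha$. It *resolves* $\delta$ if

$$\bar\pi-\pi\ \ge\ \tfrac13\min\{1,\Delta/\delta\} \tag{1}$$

whenever independent teachers agree on $\bar\alpha$, and the mirror inequality holds whenever they agree on $\alpha$.

With independent teachers who agree on $\bar\alpha$, the unanimity strategy of [2] gives

$$\frac{\bar\pi}{\pi}=\prod_i\frac{c_i}{\bar c_i}\ge1+n\Delta .$$

Hence $\bar\pi-\pi\ge n\Delta/(2+n\Delta)$, and this two-state strategy resolves $1/n$.

Logarithms are natural, and the constants in $O$, $\Omega$, and $\Theta$ are absolute.

## III. THE TWO-STATE AUTOMATON

### A. An Example

Take two teachers with $c_1=c_2=1/2$ and $\bar c_1=\bar c_2=1/4$. Suppose they respond independently to $\bar\alpha$, while exactly one of them penalizes each performance of $\alpha$. The unanimity strategy eventually leaves $\bar\alpha$ and never leaves $\alpha$. Both teachers prefer $\bar\alpha$, yet $\bar\pi=0$.

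### B. The Safe Strategies

Consider a safe automaton with one state for each action. Let it leave $\alpha$ with probability $f(\beta)$ and leave $\bar\alpha$ with probability $g(\beta)$, where $f$ and $g$ are not both identically zero. For laws of full support,

$$\bar\pi=\frac{\mathbb E_\mu f}{\mathbb E_\mu f+\mathbb E_{\bar\mu}g}.$$

If the two laws have the same marginals, an arbitrarily small change makes the teachers agree on either action. Safety therefore forces $\mathbb E_\mu f=\mathbb E_{\bar\mu}g$. By continuity this holds without full support as well.

Point masses now give $f=g$. Since $\mathbb E_\mu f$ depends only on the marginals, $f(\beta)=a_0+\sum_i a_i\beta_i$. Here $a_0\ge0$, and safety requires every $a_i\ge0$. When $c_i>\bar c_i>0$ for all $i$, it follows that

$$\frac{\bar\pi}{\pi}=\frac{a_0+\sum_i a_ic_i}{a_0+\sum_i a_i\bar c_i}\le\max_i\frac{c_i}{\bar c_i}.$$

Thus a safe two-state automaton does no better than it could with its best teacher alone. For $n\ge2$, no threshold strategy of [2] is safe.

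## IV. THE $N$-STATE AUTOMATON

### A. The Size of a Safe Automaton

An automaton *uses a composite teacher* if

$$F^\beta=(1-\varphi(\beta))F^0+\varphi(\beta)F^1$$

for two stochastic matrices $F^0,F^1$ and some $\varphi:B^n\to[0,1]$. This covers every single-teacher memory scheme driven by a reward–penalty partition of $B^n$, including those in Section V-C of [2].

**Theorem.** *Let $n\ge1$ and $0<\delta\le1/16$. Among safe automata that resolve $\delta$, let $R^*$ be the least number of transitions and $N^*$ the least number of states. Then*

$$R^*=\Theta\Big(\log\frac1\delta+\frac1{\delta\sqrt n}\Big),\qquad R^*\ge N^*=\Omega\Big(\frac{\log(1/\delta)}{\log\log(1/\delta)}+\frac1{\delta\sqrt n}\Big).$$

*Any such automaton that uses a composite teacher has at least $1/(35\delta)$ states.*

The proofs are in the Appendix, whose propositions we cite as P.1, P.2, and so on. The lower bounds are P.3–P.5, and the upper bound is P.8.

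At $\delta=1/n$ both $N^*$ and $R^*$ are $\Theta(\sqrt n)$, where two states sufficed without safety. At $\delta=1/\sqrt n$, a safe automaton with $O(\log n)$ states exists, while one that uses a composite teacher needs $\Omega(\sqrt n)$.

### B. Why Memory Is Needed

A safe automaton is exactly indifferent when the two actions have the same marginals. Indifference is a polynomial identity in the laws, so it persists when some of the "probabilities" are negative (P.1). On the other hand, changing every transition probability by a small multiple of $1/N$ in relative terms cannot remove a constant advantage (P.2). This last observation is the argument of [3], in the spanning-tree form of [9].

A gap $\delta$ among $n$ independent teachers can be erased by reweighting inputs by factors $1\pm O(\delta\sqrt n)$. This gives the term $1/(\delta\sqrt n)$.

The logarithmic bounds use negative probabilities. The nonnegative transition rows produced by signed laws form a polytope, which must have a vertex associated with each approximate penalty level. We count its vertices, much as Goemans [10] counts faces to bound the size of linear programs. A polytope defined by $R$ inequalities may have exponentially many vertices, and $R$ may be as large as $N^2$, so the bound on states needs more. There we count near-critical values, in the spirit of Yomdin [11].

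## V. SAFE MEMORY SCHEMES

### A. Junctions and Tests

Fix $M=2^b\ge2$ with $m=M-1\le\sqrt n$. The *score* of an input is $m|\beta|/n$, rounded at random and without bias to an adjacent integer. Let $X$ and $Y$ be independent scores for $\alpha$ and $\bar\alpha$, and let $d=X-Y$. In every environment,

$$z:=\mathbb E d=m\Delta .$$

If the teachers are independent, Hoeffding's lemma applied to the $2n$ responses and the two roundings gives

$$\mathbb E e^{t(d-z)}\le e^{t^2/2}\quad(t\in\mathbb R),\qquad\text{and hence}\quad \operatorname{Var}d\le1. \tag{2}$$

A *kernel* is a sum of *terms* $f(x)g(y)$, with $f,g\ge0$ on $\{0,\dots,m\}$. Given kernels $k_1,\dots,k_s$ whose sum is everywhere positive, we build a *junction* with $s$ exits as follows. Fix a sufficiently small $\eta>0$.

- The entry state performs $\alpha$. For each term $fg$, it moves with probability $\eta f(X)$ to a state reserved for that term. With the remaining probability it moves to an idle state.
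- The state for a term $fg$ of $k_i$ performs $\bar\alpha$. It takes exit $i$ with probability $\eta g(Y)$ and otherwise returns to the entry.
- The idle state performs $\bar\alpha$ and returns to the entry.

The junction takes exit $i$ with probability $\mathbb Ek_i/\sum_j\mathbb Ek_j$. It performs the two actions equally often, and its expected duration is bounded over all environments. With $r$ terms it has at most $3r+2$ transitions. Constant kernels implement coin tosses. This use of nonnegative factorizations parallels the protocols of [12].

A *test* is a finite network of junctions that ends in a verdict $\pm1$, with expected duration bounded over all environments. Its *cost* is its total number of terms, and its *bias* $\Psi$ is its expected verdict. It is *sound* if $\Psi$ has the sign of $\Delta$ in every environment. A sound test yields a safe automaton, which runs the test, dwells on the indicated action, and repeats (P.8).

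### B. The Folding Test

We want kernels with few terms whose difference is $x-y$ and whose sum is small when $x$ is near $y$. Repeated reflection supplies them. This device is due to Ben-Tal and Nemirovski [13]; Hrubeš [14] gives a related factorization of $(x-y)^2$.

For $x\in\{0,\dots,m\}$ set

$$x_0=x-m/2,\qquad x_{j+1}=|x_j|-M/2^{j+2}\quad(0\le j<b),$$

and define $y_j$ likewise. Put $s_j(x)=\operatorname{sgn}(x_0\cdots x_j)$ and $I_j=\mathbf 1[x_jy_j<0]$. Each $I_j$ is a kernel with two terms. The *folding test* is one junction, with exits to the verdicts $\pm1$ and kernels

$$k_\pm=1+\sum_{j<b}2\,\mathbf 1[s_j(x)=\pm1]\,I_j\,|y_j| .$$

Its cost is $O(b)$. By P.6, $k_+-k_-=x-y$ and $k_++k_-\le2+10|x-y|$, so the test is sound. For independent teachers, (2) gives $\mathbb E|d|\le|z|+1$, and therefore

$$|\Psi|\ge\frac{|z|}{12+10|z|}\ge\frac{\min\{1,|z|\}}{22}. \tag{3}$$

### C. The Counter Test

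To detect $|z|$ of order $1/K$ we accumulate differences in a counter of range $K$. Attaching a folding test to every counter position would cost $O(Kb)$. We reduce this to $O(K+b)$ by letting positions share the expensive parts of the computation, while keeping the drift exactly proportional to $z$.

Let $w\ge8$ be an integer, $W=2^w$, and $K=W^7$. For $2\le s\le w$, choose $a_s(x)\in\{0,2^{s-1}\}$ so that $(x+a_s(x))\bmod 2^s$ lies in $[2^{s-2},3\cdot2^{s-2})$. Define

$$r_s(x,y)=\big((x+a_s(x))\bmod2^s\big)-\big((y+a_s(x))\bmod2^s\big).$$

Put $e_2=r_2$, $e_s=r_s-r_{s-1}$ for $s\ge3$, and $D=x-y-r_w$. Then

$$x-y=e_2+\dots+e_w+D. \tag{4}$$

The counter starts at $S=0$. Each round begins at a junction whose exits *proceed* and *alarm* have kernels $1$ and $K^{-2}\cosh D$.

1. On *proceed*, choose level $s\in\{2,\dots,w\}$ with probability $32^{-s}$, and do nothing with the remaining probability. At level $s$, round $S$ without bias to an adjacent multiple of $4^s$. Then add $32^se_s(X,Y)$, using fresh scores. Stop if $|S|\ge K$.
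2. On *alarm*, add $\pm K$ and stop. The sign is chosen by a junction with kernels $\cosh D\pm KD$.

On stopping, give a verdict with mean $S/(2K)$.

Sampling one term of a telescoping sum is the debiasing method of McLeish [15] and of Rhee and Glynn [16]. Here it is paired with a coarsening of the counter, which frees the memory that the term needs. P.7 shows that the stated functions are kernels and that the test costs $O(K+b)$.

## VI. CONCLUSION

The gain that a two-state automaton draws from many teachers rests on an assumption about their dependence. Once expedience is required under every dependence, that gain has to be bought with memory. A logarithmic number of transitions reaches resolution $1/\sqrt n$, and finer resolution adds a cost of order $1/(\delta\sqrt n)$.

We have not closed the factor $\log\log(1/\delta)$ in the first term of the bound on states. The constructions use stochastic transitions, and the counter test has large constants and may be very slow. The corresponding sizes for deterministic automata, or under a bound on convergence time, are not determined here.

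## APPENDIX

We use the Markov chain tree theorem [9] in the following form. Given a stochastic matrix $T$, draw an arc $j\to k$ when $j\ne k$ and $T_{jk}>0$. A *forest* is an acyclic set of arcs with at most one leaving each state, and its weight is the product of its entries. Consider only forests with the greatest possible number of arcs. The Cesàro limit $T^*_{jk}$ of the powers of $T$ is the fraction of their total weight carried by those in which the path from $j$ ends at $k$.

For an automaton, $T_{jk}=\sum_\beta\mu(\beta)F^\beta_{jk}$ if $j$ performs $\alpha$, with $\bar\mu$ in place of $\mu$ otherwise. All environments of full support give the same arcs. For these environments,

$$\bar\pi=\frac{\bar Z}{Z+\bar Z}, \tag{5}$$

where $Z$ and $\bar Z$ are fixed polynomials in the off-diagonal entries of $T$. They have nonnegative coefficients, total degree less than $N$, and degree at most one in each entry.

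A *signed law* is a real function on $B^n$ with sum one. Marginals, $T$, $Z$, and $\bar Z$ are defined for signed laws by the same formulas. Let $\mu_x$ be the product law with all marginals $x$. Let $f(\nu)$ list the entries $T_{jk}$, over transitions leaving states that perform $\alpha$, when $\mu=\nu$.

In P.2–P.5 the automaton is safe and resolves $\delta\le1/16$. In particular $N\ge2$.

**Proposition 1:** For a safe automaton, $Z=\bar Z$ at every pair of signed laws with the same marginals.

*Proof:* First take probability laws of full support. Mixing $\mu$ with a little mass at $(1,\dots,1)$ makes the teachers agree on $\bar\alpha$. Mixing in mass at $(0,\dots,0)$ makes them agree on $\alpha$. Safety and the continuity of (5) give $Z=\bar Z$.

Such pairs form a nonempty open subset of the affine space of pairs of signed laws with the same marginals. The polynomial $Z-\bar Z$ therefore vanishes on the whole space. ∎

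**Proposition 2:** Let $\delta<x<1$. No signed law $\nu$ with all marginals $x-\delta$ satisfies

$$|f(\nu)-f(\mu_x)|\le f(\mu_x)/(4N)$$

in every coordinate.

*Proof:* At $(\mu_x,\mu_{x-\delta})$, inequality (1) gives $\bar Z\ge2Z$ and $\bar Z>0$. Replace $\mu_x$ by such a $\nu$. The new value of $\bar Z$ is at least $(1-\frac1{4N})^N\bar Z\ge\frac34\bar Z$. The new value of $Z$ is at most $e^{1/4}Z<\frac34\bar Z$. This contradicts P.1. ∎

**Proposition 3:** $N\ge1/(14\,\delta\sqrt n)$.

*Proof:* Let $Q=|\beta|-n/2$. Under $\mu_{1/2}$ we have $\mathbb EQ^2=n/4$ and $\mathbb EQ^4\le3n^2/16$. By Hölder's inequality,

$$\mathbb E|Q|\ge\frac{(\mathbb EQ^2)^{3/2}}{(\mathbb EQ^4)^{1/2}}\ge\sqrt{n/12}.$$

Put $\theta=\delta n/\mathbb E|Q|$ and $\nu=(1-\theta\operatorname{sgn}Q)\mu_{1/2}$. By symmetry, $\nu$ is a signed law with all marginals $1/2-\delta$. Also $|f(\nu)-f(\mu_{1/2})|\le\theta f(\mu_{1/2})$. By P.2, $1/(4N)<\theta\le\delta\sqrt{12n}$. ∎

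**Proposition 4:** $9R^22^R\ge1/\delta$. If the automaton uses a composite teacher, then $N\ge1/(35\delta)$.

*Proof:* Let $\mathcal L$ be the affine space of signed laws whose $n$ marginals are equal, and let $\ell(\nu)$ be the common marginal. Let $\Pi$ be the set of nonnegative vectors in $f(\mathcal L)$. The rows of $T$ sum to one, so $\Pi$ is a polytope. Let $V$ be its number of vertices, and put $\rho=1+\dim\Pi$. For each vertex $q$, fix $\nu_q\in\mathcal L$ with $f(\nu_q)=q$.

Take $x\in(\delta,1)$. By Carathéodory's theorem, $f(\mu_x)$ is a convex combination of at most $\rho$ vertices. One of them has weight at least $1/\rho$, and so satisfies $0\le q\le\rho f(\mu_x)$.

Suppose that $|\ell(\nu_q)-x|\ge4N\rho\delta$. Then

$$\nu=\mu_x-\frac{\delta}{\ell(\nu_q)-x}\,(\nu_q-\mu_x)$$

has all marginals $x-\delta$. Since $|q-f(\mu_x)|\le\rho f(\mu_x)$, it violates P.2.

Hence every $x\in(\delta,1)$ is within $4N\rho\delta$ of one of the $V$ numbers $\ell(\nu_q)$, and

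$$1-\delta\le8N\rho V\delta .$$

In general $N,\rho\le R$. Also $V\le2^R$, because a vertex is determined by its zero coordinates. With a composite teacher, $f(\mathcal L)$ lies on a line, so $\rho,V\le2$. Both claims follow. ∎

**Proposition 5:** $1/\delta\le N^{O(N)}$. Hence $N=\Omega(\log(1/\delta)/\log\log(1/\delta))$.

*Proof:* We use quantifier elimination over the reals [17]. Consider a formula with $s\ge2$ polynomials of degree at most $q\ge2$, with $l\ge1$ free variables, and with $\omega$ quantifier blocks of sizes $k_1,\dots,k_\omega$. It is equivalent to a quantifier-free formula in which the number and the degrees of the polynomials are at most $(sq)^{2^{O(\omega)}lk_1\cdots k_\omega}$.

Call a subset of $\mathbb R^l$, $l\le3$, *tame* if it has a quantifier-free description by $N^{O(N)}$ polynomials of degree $N^{O(N)}$. A set defined from tame sets by a fixed formula in boundedly many variables is again tame. We use this a bounded number of times in succession. A tame subset of the line is a union of $N^{O(N)}$ intervals and points.

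i) *The gradient at indifference.* Fix $x\in[1/4,3/4]$ and the environment $(\mu_x,\mu_x)$. Let $e$ range over the transitions $(j,k)$, $j\ne k$, leaving states that perform $\alpha$. Write $f_e(y)=f_e(\mu_y)$, and let $g_e$ be the partial derivative of (5) with respect to $T_e$.

We have $0\le T_e\partial_eZ\le Z$, and likewise for $\bar Z$. The quotient rule gives

$$|g_e|f_e(x)\le1/4. \tag{6}$$

By P.1, the derivative of $\bar\pi$ with respect to $\mu$ vanishes in directions that preserve total mass and marginals. Hence, for some $\gamma$,

$$\sum_e g_e\,(f_e(y)-f_e(x))=\gamma\,(y-x)\qquad(0\le y\le1). \tag{7}$$

Letting $y\downarrow x$ in (1) shows that $\gamma\ge1/(6\delta)$.

Next we use a perturbation formula of the kind due to Schweitzer [18]. Put $H=(I-T+T^*)^{-1}-T^*$, so that $(I-T)H=H(I-T)=I-T^*$. Vary $T$ among stochastic matrices with the same arcs. Differentiating $T^*(I-T)=0$ and $(I-T)T^*=0$ gives

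$$\dot T^*(I-T^*)=T^*\dot TH,\qquad (I-T^*)\dot T^*=H\dot TT^* .$$

Differentiating $(T^*)^2=T^*$ shows that the two left sides sum to $\dot T^*$.

Apply this to a transfer of probability from $T_{jk}$ to $T_{jj}$. Multiply on the left by the initial distribution and on the right by the indicator of the states that perform $\bar\alpha$. We obtain vectors $u,h,u',h'\in\mathbb R^N$, the same for all $(j,k)$, with

$$g_{jk}=u_j(h_k-h_j)+u'_j(h'_k-h'_j).$$

From now on regard $g_e$ as this quadratic form in $\zeta=(u,h,u',h')\in\mathbb R^p$, where $p=4N$.

Divide $u$ and $u'$ by $\gamma$, and put $\sigma=2N^2\delta$. By (6) and (7), there is a pair $(\zeta,t)=(\zeta_x,t_x)$ with

$$\sum_e g_e(\zeta)f_e(y)=y-t\qquad(0\le y\le1) \tag{8}$$

and $\sum_e|g_e(\zeta_x)|f_e(x)\le\sigma$. In particular $|x-t_x|\le\sigma$.

It suffices to cover all the $t_x$ by $N^{O(N)}$ intervals of length $N^{O(N)}\sigma$. Their $\sigma$-neighborhoods then cover $[1/4,3/4]$, which gives $1/2\le N^{O(N)}\sigma$.

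ii) *A description in $O(N)$ variables.* Choose at most $N^2+1$ points $y_i$ such that the vectors $(1,(f_e(y_i))_e)$ span all the vectors $(1,(f_e(y))_e)$. Put $G_y(\zeta)=\sum_ef_e(y)\nabla g_e(\zeta)$.

At $\zeta=\zeta_x$, the vector $(1,G_x)\in\mathbb R^{p+1}$ is a linear combination of at most $p+1$ of the vectors $(1,G_{y_i})$. By Carathéodory's theorem for cones, $\sum_ef_e(x)(|g_e|,\nabla g_e)$ is a nonnegative combination of at most $p+1$ of the vectors $(|g_e|,\nabla g_e)$. So there are index sets $A,J$ of size at most $p+1$, and numbers $\lambda_i,a_e$, with

$$\sum_{i\in A}\lambda_i=1,\qquad \sum_{i\in A}\lambda_iG_{y_i}(\zeta)=\sum_{e\in J}a_e\nabla g_e(\zeta),\qquad |a_eg_e(\zeta)|\le\sigma\ \ (e\in J). \tag{9}$$

There are $N^{O(N)}$ choices of $(A,J)$. Fix one, and let $\Sigma$ be the closed set of all $(t,\xi)$, with $\xi=(\zeta,\lambda,a)$, that satisfy (8) and (9). Integrating the squared difference of the two sides over $y$ turns (8) into one quartic equation. Thus $\Sigma$ is described by $O(N)$ polynomials of degree at most four in $O(N)$ variables.

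The projection $U$ of $\Sigma$ on the $t$-axis is therefore tame. It remains to show that $U$ has measure at most $N^{O(N)}\sigma$.

iii) *A curve over $U$.* Almost every point has a unique nearest point in a given nonempty closed set. By Fubini's theorem, some $\xi_0$ has a unique nearest point $\xi(t)$ in the fiber of $\Sigma$ over $t$, for almost every $t\in U$. The function $\xi(t)$ is semialgebraic, so it is defined and differentiable on $U$ outside a finite set.

For $e\in J$, the triples $(t,\|\xi-\xi_0\|^2,g_e(\zeta))$ with $(t,\xi)\in\Sigma$ form a tame set. For each $t$, minimize the second coordinate, and let $\phi_e(t)$ be the accompanying third coordinate when that is unique. Then $\phi_e$ has a tame graph and equals $g_e(\zeta(t))$ outside a finite set.

Differentiating (8) along the curve gives $G_y(\zeta)\cdot\zeta'=-1$ for every $y$. By (9), $\sum_{e\in J}a_e\phi_e'=-1$. Outside a finite set, $\phi_e=0$ implies $\phi_e'=0$. Since $|a_e\phi_e|\le\sigma$, all but finitely many $t\in U$ satisfy

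$$\phi_e(t)\ne0,\qquad |\phi_e'(t)/\phi_e(t)|\ge\Lambda:=\frac1{(p+1)\sigma} \tag{10}$$

for some $e\in J$.

iv) *The measure of the set (10).* Let $\phi=\phi_e$. Its graph has empty interior, so it lies in the zero set of the product of the nonzero polynomials that describe it. This gives a nontrivial relation

$$\sum_{j=0}^qP_j(t)\phi(t)^j=0,\qquad \deg P_j\le q,\qquad 2\le q\le N^{O(N)}.$$

Omit the $P_j$ that vanish identically. Discard all $t$ within $4q/\Lambda$ of a complex zero of some $P_j$. This removes measure at most $8q^2(q+1)/\Lambda$, and elsewhere $|P_j'/P_j|\le\Lambda/4$.

By tameness, what remains of the set (10) consists of finitely many points and $N^{O(N)}$ intervals. On each interval, $\phi'/\phi\ge\Lambda$ throughout or $\phi'/\phi\le-\Lambda$ throughout. There, for $j\ne k$, the function

$$L_{jk}=\log\big|P_j\phi^j/(P_k\phi^k)\big|$$

is monotone, with $|L_{jk}'|\ge\Lambda/2$.

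The terms of the relation sum to zero, so at every $t$ the two largest satisfy $|L_{jk}|\le\log q$. Each interval therefore has length at most $4(q+1)^2(\log q)/\Lambda$. Summing over the intervals and over $e\in J$ bounds the measure of $U$ by $N^{O(N)}\sigma$. ∎

**Proposition 6:** In the notation of Section V-B, $|x_j|\ge1/2$ for $j<b$, and for every real $\lambda$,

$$x-y=\sum_{j<b}2s_j(x)I_j|y_j|, \tag{11}$$

$$\cosh\lambda(x-y)=1+\sum_{j<b}2I_j\sinh(\lambda|x_j|)\sinh(\lambda|y_j|), \tag{12}$$

$$\sum_{j<b}2I_j|y_j|\le10|x-y|. \tag{13}$$

*Proof:* By induction, $x_j$ is half an odd integer with $|x_j|<M/2^{j+1}$ for $j<b$. Hence $x_b=y_b=0$. Checking the cases $I_j=0$ and $I_j=1$ gives

$$x_j-y_j=\operatorname{sgn}(x_j)\,\big(x_{j+1}-y_{j+1}+2I_j|y_j|\big),$$

$$\cosh\lambda(x_j-y_j)=\cosh\lambda(x_{j+1}-y_{j+1})+2I_j\sinh(\lambda|x_j|)\sinh(\lambda|y_j|).$$

Iterating yields (11) and (12).

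For (13), note that $|x_j-y_j|\le|x-y|$. So $I_j=1$ implies $|y_j|\le|x-y|$, and the first such index contributes at most $2|x-y|$.

Put $h_j=M/2^{j+1}-|y_j|$. Then $h_{j+1}=\min\{|y_j|,h_j\}$, so $h_i\le|x-y|$ at every later index $i$. If also $I_i=1$, then

$$M/2^{i+1}=h_i+|y_i|\le2|x-y|.$$

These distinct powers of two sum to at most $4|x-y|$. The later indices therefore contribute at most $8|x-y|$. ∎

**Proposition 7:** The counter test is sound and can be built at cost $O(K+b)$. There is an absolute constant $a>0$ such that $|\Psi|\ge a\min\{1,K|z|\}$ for independent teachers with $|z|\le1$.

*Proof:* i) *The terms of (4).* The function $r_s$ depends only on $x$ and $y$ modulo $2^s$. It is congruent to $x-y$ modulo $2^s$, satisfies $|r_s|<2^s$, and equals $x-y$ when $|x-y|\le2^{s-2}$.

Consequently $|e_s|<2^{s+1}$. For $s\ge3$, the function $e_s$ is a multiple of $2^{s-1}$ and vanishes when $|x-y|\le2^{s-3}$. Each $e_s$, including $e_2$, takes at most seven values. Also $D=0$ when $|x-y|\le W/4$, and hence $|D|\le5|x-y|$ always.

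A round without alarm changes $S$ by at most $4^w+2\cdot64^w\le K$. Thus $|S|<2K$ on stopping, and the verdict is well defined.

ii) *The kernels.* We have $D=W(u-v)$, where

$$u=\lfloor(x+a_w(x))/W\rfloor,\qquad v=\lfloor(y+a_w(x))/W\rfloor$$

lie in $\{0,\dots,m\}$. Split according to the two values of $a_w(x)$. In each case $u$ depends only on $x$ and $v$ only on $y$. So $\cosh D$ is a kernel with four terms.

Apply (11) and (12) to the pair $u,v$. This gives

$$\cosh D\pm KD=1+\sum_{j<b}2I_j\Big[\big(\sinh W|u_j|-1\big)\sinh W|v_j|+\big(\sinh W|v_j|\pm KWs_j(u)|v_j|\big)\Big].$$

Since $W\ge256$, we have $\sinh(W/2)\ge W^8/2=KW/2$. By convexity, $\sinh Wt\ge KWt\ge1$ for $t\ge1/2$. Both expressions in parentheses are therefore nonnegative. Splitting the second according to the value of $s_j(u)$ exhibits $\cosh D\pm KD$ as kernels with $O(b)$ terms.

iii) *The cost.* Choose the level in stages $s=2,\dots,w$, after first deciding whether to do nothing. On entering stage $s$, round the counter without bias to a multiple of $4^s$. A suitably weighted coin then selects level $s$ or passes to stage $s+1$. The grids are nested, so these successive roundings have the same law as a single rounding.

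Stage $s$ has $2K4^{-s}+1$ positions. Each needs a junction with $O(1)$ constant kernels, and a junction whose at most seven kernels are the indicators of the values of $e_s$. Splitting by $x\bmod2^s$ gives each indicator at most $2^s$ terms. All the stages together cost $O(\sum_sK2^{-s})=O(K)$. The junctions that begin a round or give a verdict also cost $O(K)$.

The alarm is implemented without a separate copy of its junction at each position. On an alarm at $S$, toss a fair coin. On heads, give a verdict of mean $S/K$. On tails, forget $S$ and take the verdict from one shared junction with kernels $\cosh D\pm KD$. The mean verdict is the one prescribed, and the total cost is $O(K+b)$.

iv) *Soundness.* In any environment let $\kappa=\mathbb E\cosh D\ge1$. Each round raises an alarm with probability $\theta=\kappa/(K^2+\kappa)$. The number $\tau$ of rounds therefore has mean at most $K^2+1$, and the expected duration is bounded over all environments.

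By (4), the mean increment is $z-\mathbb ED$ without an alarm. With an alarm it is $K^2\mathbb ED/\kappa$. Since $\theta K^2/\kappa=1-\theta$, the mean increment from every position is exactly $(1-\theta)z$. Optional stopping gives

$$\Psi=\frac{(1-\theta)\,z\,\mathbb E\tau}{2K}, \tag{14}$$

which has the sign of $\Delta$.

v) *The bias.* Let the teachers be independent, with $0<|z|\le1$. By (2), $\mathbb Ee^{5|d|}\le C_1:=2e^{35/2}$. Hence $\kappa\le C_1$ and $\theta\le C_1/K^2\le1/2$. Part ii) gives $K|D|\le\cosh D$, so $|\mathbb ED|\le C_1/K$.

From any position, an increment without alarm has second moment at most

$$\sum_{s=2}^w32^{-s}\big(16^s+32^{2s}\,\mathbb Ee_s^2\big).$$

For $s\ge3$, Markov's inequality gives $\mathbb Ee_s^2\le4^{s+1}C_1\exp(-5\cdot2^{s-3})$. The sum is therefore at most an absolute constant $C_2$.

Let $t=\lfloor\varepsilon\min\{K^2,K/|z|\}\rfloor$, for a small absolute constant $\varepsilon>0$. Couple the counter with one that runs on all the integers, without alarms or stopping. The drift of that counter over $t$ rounds is at most $\varepsilon(1+C_1)K\le K/2$ in absolute value. By Doob's inequality, its martingale part reaches $\pm K/2$ within $t$ rounds with probability at most $4C_2\varepsilon$. An alarm occurs within $t$ rounds with probability at most $C_1\varepsilon$.

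For small enough $\varepsilon$ we obtain $\Pr(\tau>t)\ge1/2$, so $\mathbb E\tau\ge(t+1)/2$. By (14), $|\Psi|\ge(\varepsilon/8)\min\{K|z|,1\}$. ∎

**Proposition 8:** For $n\ge1$ and $0<\delta\le1/16$, there is a safe automaton that resolves $\delta$ and has $O(\log(1/\delta)+1/(\delta\sqrt n))$ transitions. In every environment its advantage $\bar\pi-\pi$ has the sign of $\Delta$.

*Proof:* Take the largest power of two $M$ with $m=M-1\le\min\{\sqrt n,1/\delta\}$. Then $m\ge\frac13\min\{\sqrt n,1/\delta\}$ and $b=O(\log(1/\delta))$. Take the least $w\ge8$ with $K\ge1/(m\delta)$. Then $K=O(1+1/(\delta\sqrt n))$.

Choose between the folding test and the counter test by a fair coin. The resulting test is sound and costs $O(K+b)$. For independent teachers, use (3) when $|z|\ge1$ and P.7 otherwise. Since $K|z|\ge|\Delta|/\delta$, we get

$$|\Psi|\ge a'\min\{1,|\Delta|/\delta\}$$

for an absolute constant $a'\in(0,1)$.

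Now take the majority of an odd number $t$ of runs. This needs at most $t^2$ copies of the test, indexed by the run and the current tally. Its bias is $\Phi_t(\Psi)$, where $\Phi_t$ is odd and $\Phi_t'(\psi)$ is a positive multiple of $(1-\psi^2)^{(t-1)/2}$. In particular $\Phi_t$ is increasing and is concave on $[0,1]$. Choose the constant $t$ so that $\Phi_t(a')\ge2/3$. For independent teachers, concavity gives

$$|\Phi_t(\Psi)|\ge\tfrac23\min\{1,|\Delta|/\delta\}.$$

Let $L\ge1$ bound the expected duration of the majority test over all environments. Add two states, performing $\bar\alpha$ after verdict $+1$ and $\alpha$ after verdict $-1$. The automaton stays in either for a geometric time of mean $L$ and then restarts the test.

The test itself performs both actions equally often. If its expected duration in the given environment is $L'\le L$, the renewal-reward theorem gives

$$\bar\pi-\pi=\frac{L}{L+L'}\,\Phi_t(\Psi).$$

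This has the sign of $\Delta$, so the automaton is safe. Since $L/(L+L')\ge1/2$, it also resolves $\delta$. ∎
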